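# EXACT AND ASYMPTOTIC BLOCK-RIP THRESHOLDS FOR THE RECONSTRUCTION OF STRONGLY-DECAYING BLOCK SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the block restricted isometry constant $\delta_{NK+1}$ tolerated by block generalized orthogonal matching pursuit (BgOMP), with $N$ selections per iteration, depends on the decay rate $\sigma>1$ of a block $K$-sparse signal. For all $N,K,\sigma$ we find the exact threshold for selecting a true block in every iteration from noiseless data. For recovery within $K$ iterations, where entirely wrong iterations are allowed, we determine the distance of the threshold from $1$ up to a factor $1+O(N^{-1/9})$ as $N\to\infty$, uniformly in $K$, $\sigma$ and the block size. Our sufficient conditions give stable reconstruction under $l_2$-bounded noise. The constant $\sqrt2/2$, conjectured by Yang and Wang to be sharp, is not sharp for any $N\ge2$: for sufficiently fast decay, the sharp constant is $\sqrt{N/(N+1)}$.

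**Key words** compressed sensing; strongly-decaying signal; block generalized OMP; block-RIP; recovery threshold

**2020 MR Subject Classification** 94A12; 65F22

## 1 Introduction

Compressed sensing [1, 2] asks for the reconstruction of a sparse vector $x\in\mathbb R^n$ from
$$y=\Phi x+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known. Let $n=Ld$. We divide $x$ into blocks $x[1],\dots,x[L]\in\mathbb R^d$, and $\Phi$ into the corresponding column blocks $\Phi[i]$. A vector with at most $k$ nonzero blocks is block $k$-sparse. The block restricted isometry constant (block-RIC) $\delta_k$ of [3] is the least number such that
$$(1-\delta_k)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta_k)\|u\|_2^2$$
for all block $k$-sparse $u$.

The BgOMP algorithm [4], a block form of generalized OMP [5], is stated below. We assume $L\ge NK+1$, and ties may be broken arbitrarily. For $N=1$ it is the BOMP algorithm.

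**Algorithm 1** BgOMP algorithm

Input: $y,\Phi,K,N,\epsilon$.

Initialize: $k=0$, $\Lambda^0=\emptyset$, $\hat x^0=0$, $r^0=y$.

While $k<K$ and $\|r^k\|_2>\epsilon$:

- Step 1: $k=k+1$.
- Step 2: form $\Lambda^k$ by adding to $\Lambda^{k-1}$ the $N$ indices $j\notin\Lambda^{k-1}$ with the largest correlations $\|\Phi^T[j]r^{k-1}\|_2$.
- Step 3: let $\hat x^k$ minimize $\|y-\Phi u\|_2$ over all $u$ with block support in $\Lambda^k$.
- Step 4: $r^k=y-\Phi\hat x^k$.

Output: $\hat x=\hat x^k$.

Let $\sigma>1$. A nonnegative sequence is $\sigma$-strongly-decaying if $a_i\ge\sigma a_{i+1}$ for all $i$. A signal is $\sigma$-strongly-decaying if its block norms, in nonincreasing order, form such a sequence. For real $t\ge0$ put
$$\varphi_t(\sigma)=\frac{(\sigma^t-1)(\sigma+1)}{(\sigma^t+1)(\sigma-1)} .$$

For general block $K$-sparse signals, $\delta_{NK+1}<1/\sqrt{K/N+1}$ is the sharp condition for a true selection in every iteration [6, 7]. Decay permits larger constants. For OMP this was shown by Davenport and Wakin [8] and by Xu [9]. For BOMP, Wen et al. [10] obtained the condition $\delta_{K+1}<1/\sqrt{1+\varphi_K(\sigma)}$, and proved that no decay rate suffices at $\sqrt2/2$.

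Yang and Wang [11, Theorem 3.4] extended that condition to BgOMP, assuming $\delta_{NK+1}<\sqrt2/2$, and conjectured that $\sqrt2/2$ remains sharp. Their argument in fact works whenever
$$\delta_{NK+1}<\Delta_0:=\sqrt{\frac N{N+\varphi_K(\sigma)}},\qquad \min_{x[i]\ne0}\|x[i]\|_2>\frac{2\epsilon}{1-\delta_{NK+1}/\Delta_0}, \tag{1.2}$$
and we take this stronger form as our benchmark.

Another line of work, based on the method of Zhang [12], allows wrong iterations. For $d=1$ and $N\ge8$, it gives recovery within $K$ iterations under small absolute constants, such as $\delta_{\max\{9,N+1\}K}\le1/8$ in [13]; see also [9]. These bounds do not depend on $\sigma$.

In this paper we study the threshold itself. Let $\delta^*=\delta^*(N,K,\sigma,d)$ be the supremum of all $\delta<1$ with the following property: when $\epsilon=0$, Algorithm 1 returns every $\sigma$-strongly-decaying block $K$-sparse signal, for every matrix with $\delta_{NK+1}\le\delta$.

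Our first result concerns the number $\Delta=\Delta(N,K,\sigma)>0$ defined by
$$\Delta^2=\frac{\min_{t\ge0}\big\{\sum_{i=0}^{K-1}(\sigma^{-i}-t)_+^2+Nt^2\big\}}{\sum_{i=0}^{K-1}\sigma^{-2i}} . \tag{1.3}$$
It is the exact threshold for a true selection in every iteration from noiseless data, and $\Delta>\Delta_0$ whenever $K\ge2$. Moreover,
$$\Delta\le\delta^*\le\sqrt{N/(N+1)},$$
with $\delta^*=\Delta$ if $N=1$. The two bounds meet as $\sigma\to\infty$.

Our main result determines $\delta^*$ asymptotically for all decay rates and sparsities at once. For $s>0$, let $\ell$ be the largest real number in $[0,K]$ with $1-\sigma^{-2\ell}\le s\ln\sigma$, and put
$$q=\sigma^{-\ell},\qquad \omega=e^{-(K-\ell)/s},\qquad \rho(s)=\varphi_\ell(\sigma)\,\big(1+q(1-\omega)\big)^2. \tag{1.4}$$
The equation $s^2\rho(s)=4N$ has a unique root $s_*$. We prove that, as $N\to\infty$,
$$1-\delta^*=\frac{\rho(s_*)}{2N}\big(1+O(N^{-1/9})\big)\quad\text{uniformly in }K,\ d\text{ and }\sigma>1. \tag{1.5}$$
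The hardest signals, asymptotically, have up to two decay rates: $e^{1/s_*}$ on the first $K-\ell$ blocks and $\sigma$ on the rest.

Section 2 contains notation and auxiliary lemmas. Section 3 gives the recovery theorems and the matching counterexamples. Section 4 compares the bounds numerically, and the Appendix proves the principal estimate.

## 2 Preliminaries

**Notations** We write $S$ for the block support of $x$, $h=\ln\sigma$, $t_+=\max\{t,0\}$ and $\|u\|_{2,1}=\sum_i\|u[i]\|_2$. An unmarked norm is Euclidean or spectral. The restrictions to the blocks in $\Lambda$ are $u[\Lambda]$ and $\Phi[\Lambda]$. The orthogonal projector onto the range of $\Phi[\Lambda]$ is $P[\Lambda]$, and $P^\perp[\Lambda]=I-P[\Lambda]$. The coordinate vectors are $e_i$, and $\mathbf 1_W$ is the indicator vector of $W$.

For the analysis, $\Lambda^k,\hat x^k,r^k$ are defined for all $k\le K$ by ignoring the test $\|r^k\|>\epsilon$. We call $k\in\{0,\dots,K\}$ *admissible* if $|\Lambda^k\cup S|\le NK+1$. Every index below an admissible one is admissible.

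**Lemma 2.1** ([10, Lemmas 1–3]) The constants $\delta_k$ are nondecreasing in $k$. If $\Lambda,T$ are disjoint, $|\Lambda\cup T|\le k$ and $\delta_k<1$, then for all $u$,
$$(1-\delta_k)\|u\|^2\le\|P^\perp[\Lambda]\Phi[T]u\|^2\le\|\Phi[T]u\|^2\le(1+\delta_k)\|u\|^2 .$$

**Lemma 2.2** Let $a=(a_1,\dots,a_k)$ be $\sigma$-strongly-decaying, and let $c_i=c_1\sigma^{1-i}\ge0$ with $\|c\|=\|a\|$. Then $\sum_iF(a_i^2)\ge\sum_iF(c_i^2)$ for every continuous convex $F$ on $[0,\infty)$. In particular, we recover the bound of [10],
$$\|a\|_1^2\le\varphi_k(\sigma)\|a\|^2. \tag{2.1}$$

**Proof** The sequence $a_i\sigma^{i-1}$ is nonincreasing. Hence $a_i^2-c_i^2$ changes sign at most once, from positive to negative. Its total sum is zero, so its partial sums are nonnegative. Thus $(a_i^2)$ majorizes $(c_i^2)$, and the claim is the majorization inequality for convex functions [14]. Taking $F(u)=-\sqrt u$ gives (2.1). □

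Every subsequence of a $\sigma$-strongly-decaying sequence is again $\sigma$-strongly-decaying. Thus Lemma 2.2 applies to the block norms of $x[T]$ for every $T\subset S$.

**Lemma 2.3** Let $\delta=\delta_{NK+1}<1$ and $M\ge1$. If $\|r^k\|\le M\epsilon$ for some admissible $k$, then
$$\|\hat x-x\|\le\frac{(2M+1)\epsilon}{\sqrt{1-\delta}}. \tag{2.2}$$
If also $\min_{i\in S}\|x[i]\|>(M+1)\epsilon/\sqrt{1-\delta}$, then Algorithm 1 selects all of $S$, and
$$\|\hat x-x\|\le\frac{\epsilon}{\sqrt{1-\delta}}. \tag{2.3}$$

**Proof** Take the least such $k$. The algorithm stops at some $k'$ with $k\le k'\le K$, and
$$\sqrt{1-\delta}\,\|x-\hat x^k\|\le\|r^k-v\|\le(M+1)\epsilon,\qquad \sqrt{1-\delta}\,\|\hat x^{k'}-\hat x^k\|\le\|r^k-r^{k'}\|\le\|r^k\|.$$
This proves (2.2). Under the magnitude condition, the first estimate forces $S\subset\Lambda^k$. Then $r^k=P^\perp[\Lambda^k]v$, so $k'=k$. Now $\Phi(\hat x-x)=P[\Lambda^k]v$ gives (2.3). □

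## 3 Main Results

We first record the properties of $\Delta$ and $\rho$.

**Lemma 3.1** For every $\sigma$-strongly-decaying $a\in\mathbb R^K$ and every $t\ge0$,
$$\sum_i(a_i-t)_+^2+Nt^2\ge\max\Big\{\Delta^2\|a\|^2,\ \frac N{N+1}a_1^2\Big\}. \tag{3.1}$$
Moreover, $\frac N{N+1}(1-\sigma^{-2})\le\Delta^2\le\frac N{N+1}$. Also $\Delta\ge\Delta_0$, with strict inequality if $K\ge2$.

**Proof** The function $u\mapsto(\sqrt u-t)_+^2$ is convex, because its derivative $(1-t/\sqrt u)_+$ is nondecreasing. Lemma 2.2 and homogeneity give the first bound in (3.1). The second bound, and the lower estimate for $\Delta^2$, follow from
$$\min_{t\ge0}\{(a_1-t)_+^2+Nt^2\}=\frac N{N+1}a_1^2 .$$
Taking $a=e_1$ in the first bound gives the upper estimate for $\Delta^2$.

Let $c_i=\sigma^{1-i}$, and let $t$ attain the minimum in (1.3). By the Cauchy–Schwarz inequality,
$$\|c\|^2\le\sum_ic_i(c_i-t)_++t\|c\|_1\le\big(\|c\|^2+\|c\|_1^2/N\big)^{1/2}\Delta\|c\| .$$
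This says that $\Delta\ge\Delta_0$. Equality requires a number $\lambda$ with $Nt=\lambda\|c\|_1$ and $c_i-t=\lambda c_i$ for all $i$. If $K\ge2$, the latter equations force $\lambda=1$ and $t=0$, contradicting the former. □

In the notation of (1.4), put
$$\tau=\frac{K-\ell}s,\qquad E=\frac{q\omega}{1+q}\le\frac12,\qquad s_1=\frac{1-\sigma^{-2K}}h .$$
If $s\ge s_1$, then $\ell=K$ and $\rho(s)=\varphi_K(\sigma)$. If $s<s_1$, then $\ell<K$ and $1-q^2=sh$.

**Lemma 3.2** The function $\rho$ is continuous and nondecreasing, and
$$2s(1-E)^2\le\rho(s)\le(2s+1)(1-E)^2\qquad(0<s<s_1). \tag{3.2}$$
The equation $s^2\rho(s)=4N$ has a unique root $s_*$, and $N^{1/3}\le s_*\le2\sqrt N$.

**Proof** Continuity follows from (1.4). For $s<s_1$ we have $\rho(s)=sh\coth(h/2)(1-E)^2$. Since $2\le h\coth(h/2)\le2+h$ and $sh<1$, this gives (3.2).

On the same interval,
$$sq'=-\frac{1-q^2}{2q},\qquad s\tau'=-\frac1{2q^2}-\tau,\qquad sE'=E\Big(\frac1{2q}+\tau\Big).$$
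Therefore
$$\big(s(1-E)^2\big)'=(1-E)\Big[1-e^{-\tau}\Big(1+\frac{2q}{1+q}\tau\Big)\Big]>0 .$$
So $\rho$ is increasing on $(0,s_1]$ and constant afterwards. With (3.2) and $\varphi_K(\sigma)\ge1$, this gives $\min\{1,s/2\}\le\rho(s)\le2s+1$ for all $s>0$. The assertions on $s_*$ follow. □

The next lemma is the principal estimate. Define
$$\Psi(s)=\min\Big\{\tfrac14s^2\varphi_K(\sigma),\quad s^3+4s^2+2,\quad \tfrac14s^2\rho(s)+50s^{5/2}\Big\}. \tag{3.3}$$

**Lemma 3.3** Let $N\ge2$, $\delta=\delta_{NK+1}<1$, $M>1$ and
$$s=\frac{M+1}{M-1}\sqrt{\frac{1+\delta}{1-\delta}} . \tag{3.4}$$
Let $x$ in (1.1) be $\sigma$-strongly-decaying and block $K$-sparse. If $\|r^k\|>M\epsilon$ for every admissible $k$, then $N\le\Psi(s)$.

Its proof is deferred to the Appendix. We now give two sufficient conditions.

**Theorem 3.4** Let $N\ge1$, let $x$ in (1.1) be $\sigma$-strongly-decaying and block $K$-sparse, and suppose that
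$$\delta:=\delta_{NK+1}<\Delta(N,K,\sigma).$$
Then (2.2) holds with $M=1+(1+\delta)/(\Delta-\delta)$. If, in addition,
$$\min_{i\in S}\|x[i]\|>\max\Big\{\frac{\sqrt{(1+1/N)(1+\delta)}}{1-\delta/\Delta},\ \frac2{\sqrt{1-\delta}}\Big\}\epsilon, \tag{3.5}$$
then every iteration selects a true block, the algorithm stops exactly when all of $S$ has been selected, and (2.3) holds.

**Proof** Suppose that each of the first $k$ iterations has selected a true block, and that $T=S\setminus\Lambda^k\ne\emptyset$. Then $1\le|T|\le K-k$. Assume that the next iteration selects a set $W$ disjoint from $S$. We have
$$|\Lambda^k\cup T\cup W|\le N(k+1)+K-k\le NK+1 .$$
Put $B=P^\perp[\Lambda^k]\Phi[T\cup W]$ and $u=x[T\cup W]$. The correlation vector on $T\cup W$ is $g=B^TBu+B^Tv$. By Lemma 2.1,
$$\|g-u\|\le\delta\|u\|+\sqrt{1+\delta}\,\epsilon .$$

Let $t=\min_{j\in W}\|g[j]\|$. The selection rule gives $\|g[i]\|\le t$ for $i\in T$, and so
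$$\|g-u\|^2\ge\sum_{i\in T}(\|x[i]\|-t)_+^2+Nt^2 .$$
By (3.1), $\|u\|\le\|g-u\|/\Delta$. Hence $\|g-u\|\le\sqrt{1+\delta}\,\epsilon/(1-\delta/\Delta)$, and (3.1) yields
$$\|u\|\le\frac{\sqrt{1+\delta}}{\Delta-\delta}\,\epsilon,\qquad \max_{i\in T}\|x[i]\|\le\frac{\sqrt{(1+1/N)(1+\delta)}}{1-\delta/\Delta}\,\epsilon . \tag{3.6}$$

Thus, just before the first entirely wrong iteration, $k$ is admissible and $\|r^k\|\le\sqrt{1+\delta}\,\|u\|+\epsilon\le M\epsilon$. If no such iteration occurs while $T\ne\emptyset$, then $S\subset\Lambda^k$ for some $k\le K$. That $k$ is admissible and has $\|r^k\|\le\epsilon$. In both cases Lemma 2.3 gives (2.2).

Under (3.5), the second inequality in (3.6) is impossible. Also, $\|r^k\|\ge\sqrt{1-\delta}\,\|x[T]\|-\epsilon>\epsilon$ as long as $T\ne\emptyset$. Once $T=\emptyset$, the algorithm stops, and (2.3) follows as in Lemma 2.3. □

**Theorem 3.5** Let $N\ge2$, $\delta=\delta_{NK+1}<1$ and $M>1$. Suppose that $N>\Psi(s)$, with $s$ given by (3.4). Then (2.2) holds for every $\sigma$-strongly-decaying block $K$-sparse $x$ in (1.1). If also $\min_{i\in S}\|x[i]\|>(M+1)\epsilon/\sqrt{1-\delta}$, then all true blocks are selected within $K$ iterations, and (2.3) holds.

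**Proof** By Lemma 3.3, some admissible $k$ has $\|r^k\|\le M\epsilon$. Apply Lemma 2.3. □

**Remark 3.6** By Lemma 3.1, the conditions (1.2) imply those of Theorem 3.4. The error bound (2.3) is half of that in [11], and (2.2) needs no magnitude condition.

Conjecture 3.6 of [11] predicts failure at $\delta_{NK+1}=\sqrt2/2$. If $N\ge2$ and $\sigma\ge(N+1)/(N-1)$, then $\varphi_K(\sigma)<N$, so $\Delta>\sqrt2/2$ and noiseless recovery cannot fail. If $N\ge40$, it cannot fail for any $\sigma>1$. Indeed, $s^3+4s^2+2=21+13\sqrt2<40$ at $s=1+\sqrt2$, so Theorem 3.5 applies with $M$ large.

We turn to sharpness. All examples are noiseless and are written for $d=1$. Replacing $\Phi,x$ by $\Phi\otimes I_d$ and $x\otimes e_1$ preserves the block-RIC and all selections, so the examples cover every $d$.

**Theorem 3.7** Let $N,K,d\ge1$ and $\sigma>1$. In each case below there exist a matrix with $\delta_{NK+1}\le\delta$ and a $\sigma$-strongly-decaying signal with exactly $K$ nonzero blocks, such that the stated failure occurs for $v=0$.

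(i) If $\Delta<\delta<1$, the first iteration selects no true block.

(ii) If $\sqrt{N/(N+1)}<\delta<1$, some true block is not selected in $K$ iterations.

At the lower endpoints, the same failures occur for a suitable breaking of ties. Consequently, $\Delta\le\delta^*\le\sqrt{N/(N+1)}$, we have $\delta^*=\Delta$ if $N=1$, and $\delta^*\to\sqrt{N/(N+1)}$ as $\sigma\to\infty$.

**Proof** Suppose that $u\ne0$ and $\|g-u\|\le\delta\|u\|$. A multiple of a symmetric orthogonal matrix maps $u$ to $g-u$. Hence there is a symmetric matrix $G$ with
$$Gu=g,\qquad\|G-I\|\le\delta. \tag{3.7}$$

(i) Let $t$ attain the minimum in (1.3), and let $t'>t$ be close to $t$. In $\mathbb R^{K+N}$ put $x_i=\sigma^{1-i}$ and $g_i=\min\{x_i,t\}$ for $i\le K$. On the remaining coordinates put $x_i=0$ and $g_i=t'$. Then $\|g-x\|\le\delta\|x\|$. Take $G$ from (3.7) and $\Phi=G^{1/2}$, enlarged by an identity summand to size $NK+1$. The initial correlations are the $g_i$, so the $N$ wrong indices are selected.

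(ii) Let $t=1/(N+1)$, and choose $t'\in(t,1)$ with $(1-t)^2+Nt'^2\le\delta^2$. Let $S=\{1,\dots,K\}$. Take disjoint sets $W_i$ outside $S$, with $|W_1|=N$ and $|W_i|=N-1$ for $2\le i\le K$. On $\{i\}\cup W_i$, use (3.7) to choose $G_i$ with $G_ie_i=te_i+t'\mathbf 1_{W_i}$. Put $\Phi=\bigoplus_iG_i^{1/2}$ and $x_i=\theta^i$ for $i\in S$, where $0<\theta<\min\{1/\sigma,1-\delta\}$.

The first iteration selects $W_1$. Once $W_k$ has been selected and $k$ has not, the correlation of $k$ is at least $(1-\delta)x_k>x_{k+1}$, by Lemma 2.1. The later summands are unaffected. By induction, iteration $k+1$ selects $\{k\}\cup W_{k+1}$ for $1\le k<K$. The index $K$ is missed.

At the endpoints take $t'=t$. The final assertions follow from Theorem 3.4 and Lemma 3.1, since for $N=1$ a single wrong iteration prevents recovery in $K$ iterations. □

Part (ii) uses very rapid decay. To match Theorem 3.5, we need a signal with a prescribed profile for which one wrong iteration is never made up. The bidiagonal matrix below is related to the classical hard quadratic for first-order methods [15]. We couple it with wrong columns, which fill the other $N-1$ places of each selection and also improve the conditioning.

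**Lemma 3.8** Let $N\ge2$, $1=a_1>\dots>a_K>0$ and $R_k=\sum_{i\ge k}a_i^2$. Let $1\le\mu\le K$ be an integer and $D=\sum_{i\le\mu}a_i$. Suppose that
$$(N-1)^{-3/4}\le\beta\le\tfrac18,\qquad 2\beta R_k\le a_k^2\ \ (1\le k\le K),\qquad 4N\beta^2R_1<D^2. \tag{3.8}$$
Then there is a matrix for which BgOMP fails to recover, within $K$ iterations, a signal with nonzero entries $a_1,\dots,a_K$, and
$$\sqrt{\frac{1+\delta_{NK+1}}{1-\delta_{NK+1}}}\le\frac1\beta\,(1+\beta^{1/3})^3\big(1+\sqrt\beta+\sqrt{\mu/N}\big)^2. \tag{3.9}$$

**Proof** Let $H$ be upper bidiagonal, with $H_{kk}=R_k/a_k^2$ and $H_{k-1,k}=-R_k/(a_{k-1}a_k)$. Let $a^{(k)}$ be $a$ with its first $k-1$ entries replaced by zero. Direct calculation and (3.8) give
$$Ha=a,\qquad H^Ta^{(k)}=\frac{R_k}{a_k}e_k,\qquad\|\beta H\|\le1. \tag{3.10}$$
Writing $u_k=a_kb_k$ and $R_{K+1}=0$, we also have
$$\langle u,Hu\rangle=\sum_kR_kb_k^2-\sum_{k\ge2}R_kb_{k-1}b_k\ge\frac12\sum_k(R_k-R_{k+1})b_k^2\ge0 .$$

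Put $\eta=\beta^{1/3}$, $Q=(I+\eta H)^{-1}$ and $Y=(1+\eta)^{-1}I-Q$. By the last inequality, $2Q-I=(I-\eta H)Q$ is a contraction. Hence $\|Q\|\le1$ and $\|Y\|\le1$. The matrices $H,Q,Y$ are upper triangular and commute. They satisfy $Ya=0$ and $\beta HQ-\eta^2Y=\frac\beta{1+\eta}I$. Thus
$$F=\begin{pmatrix}\beta H&\eta I\\ \eta Y&Q\end{pmatrix}\quad\text{has inverse}\quad F^{-1}=\frac{1+\eta}\beta\begin{pmatrix}Q&-\eta I\\-\eta Y&\beta H\end{pmatrix}.$$
It follows that $\|F\|\le1+\eta$ and $\|F^{-1}\|\le(1+\eta)^2/\beta$.

Next put $y_0=\beta\sqrt{R_1}$ and $\alpha=y_0(2D^{-1}\mathbf 1_{\{1,\dots,\mu\}}-e_1)$. Then $\langle\alpha,a\rangle=y_0$, and (3.8) gives $\|\alpha\|\le\sqrt{\mu/N}+\sqrt\beta$. Define
$$A=\begin{pmatrix}1&\alpha^T&0\\0&\beta H&\eta I\\0&\eta Y&Q\end{pmatrix}=\begin{pmatrix}1&0\\0&F\end{pmatrix}\begin{pmatrix}1&(\alpha^T,0)\\0&I\end{pmatrix}.$$
The last factor and its inverse have norm at most $1+\|\alpha\|$.

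Partition $N(K+1)$ indices into $S=\{1,\dots,K\}$, a set $W_0$ of size $N$, and sets $W_1,\dots,W_K$ of size $N-1$. Let $U$ have the orthonormal rows
$$\mathbf 1_{W_0}^T/\sqrt N;\qquad e_1^T,\dots,e_K^T;\qquad \mathbf 1_{W_1}^T/\sqrt{N-1},\dots,\mathbf 1_{W_K}^T/\sqrt{N-1}.$$
Set $\Phi=U^TAU+I-U^TU$ and $x=U^T(0,a,0)$. The condition number of $\Phi$ is at most the right side of (3.9). A scalar multiple of $\Phi$ therefore satisfies (3.9), and scaling does not change the selections.

By (3.10), $y=U^T(y_0,\beta a,0)$ and
$$\Phi^Ty=U^T\big(y_0,\ 2y_0^2D^{-1}\mathbf 1_{\{1,\dots,\mu\}},\ \eta\beta a\big).$$
The indices in $W_0$ have correlation $y_0/\sqrt N$. All other correlations are smaller, because $2y_0/D<1/\sqrt N$ and $\eta\beta\le y_0/2$. So $\Lambda^1=W_0$.

Suppose that $\Lambda^k=W_0\cup\bigcup_{1\le i<k}(\{i\}\cup W_i)$. By triangularity and invertibility, $\Phi$ maps the coordinate subspace of $\Lambda^k$ onto itself. Hence $r^k=U^T(0,\beta a^{(k)},0)$, and
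$$\Phi^Tr^k=U^T\big(0,\ \beta^2R_ka_k^{-1}e_k,\ \eta\beta a^{(k)}\big).$$
The index $k$ has correlation at least $\beta^2a_k$. By (3.8), this is at least $\eta\beta a_k/\sqrt{N-1}$, the correlation on $W_k$. All other correlations are strictly smaller, so the next selection is $\{k\}\cup W_k$. By induction, $K\notin\Lambda^K$. □

**Theorem 3.9** There are absolute constants $C$ and $N_1$ such that, for all $N\ge N_1$, $K,d\ge1$ and $\sigma>1$,
$$\Big|\frac{2N(1-\delta^*)}{\rho(s_*)}-1\Big|\le CN^{-1/9}.$$

**Proof** Throughout, $N$ is large and implied constants are absolute. Since $\rho(s_*)/(2N)=2/s_*^2$ and $s_*\ge N^{1/3}$, it suffices to prove that
$$\sqrt{\frac{1+\delta^*}{1-\delta^*}}=s_*\big(1+O(N^{-1/9})\big). \tag{3.11}$$

First, for every $s>0$,
$$\Psi(s)\le\tfrac14s^2\rho(s)(1+400s^{-1/2}).$$
For $s\ge s_1$ this follows from the first term in (3.3). For $s<s_1$ it follows from the third term and $\rho(s)\ge s/2$. Put $s_-=s_*(1-400s_*^{-1/2})$. As $\rho$ is nondecreasing, $\Psi(s_-)<N$. Whenever $\sqrt{(1+\delta)/(1-\delta)}<s_-$, we can choose $M$ so that (3.4) equals $s_-$. Theorem 3.5 with $\epsilon=0$ then gives exact recovery. This proves the lower bound in (3.11).

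Second, take $s=s_*$ in (1.4), and define
$$f(t)=\begin{cases}e^{-t/s},&0\le t\le K-\ell,\\ \omega\,\sigma^{-(t-K+\ell)},&K-\ell\le t\le K,\end{cases}\qquad a_k=f(k-1).$$
If $\ell<K$, then $1/s>h$. So in all cases $a$ is $\sigma$-strongly-decaying. The definition of $\ell$ gives $\int_t^Kf^2\le\frac s2f(t)^2$ for all $t\in[0,K]$, whence
$$R_k\le(1+s/2)a_k^2. \tag{3.12}$$
If $\ell=K$, then $\|a\|_1^2/R_1=\rho(s)$. If $\ell<K$, then $\|a\|_1\ge\int_0^Kf=s(1-E)$. By (3.2) and (3.12), in both cases
$$\|a\|_1^2/R_1\ge\rho(s)\big(1-O(1/s)\big).$$

Inequality (3.12) also gives $R_{k+1}\le(1-\frac2{s+2})R_k$, so $a_k\le\sqrt{1+s/2}\,e^{-(k-1)/(s+2)}$. Take $\mu=\min\{K,\lceil N^{2/3}\rceil\}$. Since $s\le2\sqrt N$, we get $\sum_{k>\mu}a_k=O(1/N)$. As $\|a\|_1\ge1$, it follows that
$$D^2/R_1\ge\rho(s)\big(1-O(N^{-1/3})\big).$$

Now let $\beta=(1-N^{-1/6})/s$, so that $4N\beta^2=\rho(s)(1-N^{-1/6})^2$. By (3.12) and $N^{1/3}\le s\le2\sqrt N$, all conditions in (3.8) hold for large $N$. The right side of (3.9) is $s(1+O(N^{-1/9}))$, which proves the upper bound in (3.11). □

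**Remark 3.10** There are two regimes. If
$$4N\ln^2\sigma\ge(1-\sigma^{-2K})^2\varphi_K(\sigma),$$
then $s_*\ge s_1$ and $1-\delta^*\sim\varphi_K(\sigma)/(2N)$ as $N\to\infty$. This covers every fixed $\sigma>1$, uniformly in $K$, and it covers all $K\le N^{1/3}$. Here $1-\delta^*\sim1-\Delta$, so allowing wrong iterations gains nothing to first order. Otherwise $\rho(s_*)<\varphi_K(\sigma)$, and the profile with two decay rates determines the threshold. For a fixed $N\ge2$, we do not claim an exact formula for $\delta^*$.

## 4 Numerical Comparison

The numbers in this section are evaluations of the formulas above. The minimizer in (1.3) solves $Nt=\sum_i(\sigma^{-i}-t)_+$. Hence, if $j\le K$ is the largest integer with $\sum_{i=0}^{j-1}(\sigma^i-1)<N$, the numerator of (1.3) equals
$$\sum_{i=0}^{j-1}\sigma^{-2i}-\frac1{N+j}\Big(\sum_{i=0}^{j-1}\sigma^{-i}\Big)^2 .$$

**Table 1** Bounds on $\delta_{NK+1}$ in the limit $K\to\infty$

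| $N$ | $\sigma$ | Stated in [10, 11] | $\Delta_0$ | $\Delta$ | $\sqrt{N/(N+1)}$ |
|---|---|---|---|---|---|
| 1 | 2 | 0.500 | 0.500 | 0.612 | 0.707 |
| 2 | 2 | 0.500 | 0.632 | 0.718 | 0.816 |
| 4 | 2 | 0.500 | 0.756 | 0.810 | 0.894 |
| 1 | 3 | 0.577 | 0.577 | 0.667 | 0.707 |
| 2 | 3 | 0.577 | 0.707 | 0.770 | 0.816 |
| 4 | 3 | 0.577 | 0.816 | 0.851 | 0.894 |

The example in [11] has $N=2$, $K=4$ and $\sigma=50/41$, for which $\Delta\approx0.603$. Its wrong first iteration at $\sqrt2/2$ is therefore explained by its slow decay.

For an instance of the second regime, let $N\to\infty$ with $q\to4/5$ and $\omega\to1/8$ at $s=s_*$. Then $K\approx3.53N^{1/3}$ and $\ln\sigma\approx0.275N^{-1/3}$. Theorem 3.9 gives $1-\delta^*\approx1.17N^{-2/3}$, whereas $1-\Delta_0\approx1.64N^{-2/3}$.

## References

[1] Donoho D. Compressed sensing. IEEE Trans Inform Theory, 2006, **52**: 1289–1306

[2] Candès E, Tao T. Decoding by linear programming. IEEE Trans Inform Theory, 2005, **51**: 4203–4215

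[3] Eldar Y C, Mishali M. Robust recovery of signals from a structured union of subspaces. IEEE Trans Inform Theory, 2009, **55**: 5302–5316

[4] Xu Y, Qiu X H. Block-sparse signals recovery using orthogonal multimatching. Signal Process, 2014, **30**: 706–711

[5] Wang J, Kwon S, Shim B. Generalized orthogonal matching pursuit. IEEE Trans Signal Process, 2012, **60**: 6202–6216

[6] Chen W G, Ge H M. A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit. Science China Mathematics, 2017, **60**

[7] Qi R, Yang D, Zhang Y, et al. On recovery of block sparse signals via block generalized orthogonal matching pursuit. Signal Processing, 2018, **153**: 34–46

[8] Davenport M, Wakin M. Analysis of orthogonal matching pursuit using the restricted isometry property. IEEE Trans Inform Theory, 2010, **56**: 4395–4401

[9] Xu Z Q. The performance of orthogonal multi-matching pursuit under RIP. arXiv:1210.5323

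[10] Wen J M, Zhou Z C, Liu Z L, et al. Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit. Appl Comput Harmon Anal, 2019, **47**: 948–974

[11] Yang Y F, Wang J P. The stable reconstruction of strongly-decaying block sparse signals. Acta Math Sci, 2024, **44B**(5): 1787–1800

[12] Zhang T. Sparse recovery with orthogonal matching pursuit under RIP. IEEE Trans Inform Theory, 2011, **57**: 6215–6221

[13] Wang J, Kwon S, Li P, Shim B. Recovery of sparse signals via generalized orthogonal matching pursuit: a new analysis. IEEE Trans Signal Process, 2016, **64**: 1076–1089

[14] Hardy G H, Littlewood J E, Pólya G. Inequalities. 2nd ed. Cambridge: Cambridge University Press, 1952

[15] Nesterov Y. Introductory Lectures on Convex Optimization. Boston: Kluwer, 2004

## Appendix Proof of Lemma 3.3

The proof has five steps. Comparing the decrease of the residual with the energy of the missing entries, and restarting once enough entries have been found, are ideas from [12]; see also [9, 13]. The weighted estimates of Steps 3–5 give the sharp dependence on $K$ and $\sigma$. Note that $s>1$.

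**Step 1: the last time the algorithm is on schedule.** Let $k_0\le K$ be the largest index with $|S\setminus\Lambda^{k_0}|\le K-k_0$, and put $K'=K-k_0$. This index is admissible. If $S\subset\Lambda^{k_0}$, then $\|r^{k_0}\|\le\epsilon$, contrary to the hypothesis. Hence $K'\ge1$.

Write $T_i=S\setminus\Lambda^{k_0+i}$. By the maximality of $k_0$,
$$|T_i|\ge K'-i+1\qquad(1\le i\le K').$$
In particular, $T_1=T_0$ and $|T_1|=K'$.

The index $k_0+i$ is admissible exactly when $Ni+|T_i|\le NK'+1$, which holds for $i=1$. Let $\nu\le K'$ be the largest such $i$. If $\nu<K'$, then $N(\nu+1)+K'\ge NK'+2$. In every case, therefore,
$$K'-\nu\le1+\frac{\nu-1}{N-1}.$$

Put $J_i=T_i\setminus T_{i+1}$ for $1\le i<\nu$, $J_\nu=T_\nu$, and $j_i=|J_i|$. Then $j_1+\dots+j_l\le l$ for $l<\nu$, and $j_1+\dots+j_\nu=K'$. From now on, sums over iterations are taken within $\{1,\dots,\nu\}$. For $f_1\ge\dots\ge f_\nu\ge0$, summation by parts gives
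$$\sum_ij_if_i\le\sum_if_i+(K'-\nu)f_\nu\le\frac N{N-1}\sum_if_i+f_\nu. \tag{A.1}$$

**Step 2: basic inequalities.** Put $r_i=r^{k_0+i}$ for $0\le i\le\nu$, and set $r_{\nu+1}=0$. Let $w_i=\|r_i\|$ and $p_i=\|r_i-r_{i+1}\|$. The differences $r_i-r_{i+1}$ are mutually orthogonal, so $p_i^2=w_i^2-w_{i+1}^2$. By hypothesis, $w_\nu>M\epsilon\ge0$. Rescaling $x,v,\epsilon$, we may assume that $w_1=1$. Define
$$z=\frac{M\sqrt{1-\delta}}{M+1}\,x,\qquad g_i=\frac{\Phi^Tr_i}{\sqrt{1+\delta}},\qquad a_i=\|z[J_i]\|,\qquad b_i=\|z[T_i]\|_{2,1}$$
for $i\le\nu$, and set $b_{\nu+1}=0$.

Admissibility gives $\sqrt{1-\delta}\,\|x[T_i]\|\le w_i+\epsilon$. Also $\langle\Phi x,r_i\rangle\ge w_i^2-\epsilon w_i$. Hence
$$\|z[T_i]\|\le w_i,\qquad\langle z,g_i\rangle\ge w_i^2/s\qquad(0\le i\le\nu). \tag{A.2}$$
Only the blocks in $T_i$ contribute to $\langle z,g_i\rangle$, since $g_i$ vanishes on $\Lambda^{k_0+i}$.

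For $0\le i<\nu$, let $\Gamma_i$ be the set selected from $r_i$. Since $\Phi^T[\Gamma_i]r_{i+1}=0$, Lemma 2.1 and the selection rule give
$$\|g_i[\Gamma_i]\|\le p_i,\qquad\|g_i[l]\|\le\frac1N\|g_i[\Gamma_i]\|_{2,1}\le\frac{p_i}{\sqrt N}\quad(l\in T_{i+1}). \tag{A.3}$$
As $T_0=T_1$, we obtain $2p_0\le1+p_0^2=w_0^2\le sb_1p_0/\sqrt N$. Thus $p_0>0$ and
$$4N\le s^2b_1^2. \tag{A.4}$$
By (2.1) and (A.2), $b_1^2\le\varphi_K(\sigma)$. This proves the first bound in (3.3).

Let $\Theta\ge0$ be nonincreasing on $(0,1]$. By (A.2), $\sum_{i\ge k}a_i^2\le\sum_{i\ge k}p_i^2$ for all $k\ge1$. Summation by parts and $p_i^2=\int_{w_{i+1}}^{w_i}2w\,dw$ yield
$$\sum_{i\ge k}a_i^2\Theta(w_i)\le\sum_{i\ge k}p_i^2\Theta(w_i)\le\int_0^{w_k}2w\Theta(w)\,dw. \tag{A.5}$$
In particular, since $b_k\le\sum_{i\ge k}\sqrt{j_i}\,a_i$,
$$b_k^2\le\Big(\sum_{i\ge k}\frac{a_i^2}{w_i}\Big)\sum_{i\ge k}j_iw_i\le2w_k\sum_{i\ge k}j_iw_i. \tag{A.6}$$

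**Step 3: moments of the residual norms.** For $1\le i<\nu$, (A.2) and (A.3) give
$$\frac{w_i^2}s\le\sum_{l\in\Gamma_i}\Big(\|z[l]\|+\frac{b_{i+1}}N\Big)\|g_i[l]\|\le p_i\Big(a_i^2+\frac{2\sqrt{j_i}\,a_ib_{i+1}+b_{i+1}^2}N\Big)^{1/2}.$$
Put $X_i=sp_ia_i/w_i^2$ and $Z_i=sp_ib_{i+1}/(\sqrt Nw_i^2)$. Then
$$1\le X_i^2+2\sqrt{j_i/N}\,X_iZ_i+Z_i^2\le X_i^2(1+Z_i^2)+Z_i^2+j_i/N .$$
It follows that
$$1\le X_i+Z_i^2+j_i/N. \tag{A.7}$$
Indeed, this is immediate if $X_i\ge1-Z_i^2$, and otherwise $X_i(1+Z_i^2)\le1$. It also holds for $i=\nu$, because $w_\nu^2/s\le a_\nu\|g_\nu[T_\nu]\|\le a_\nu p_\nu$.

For $0<\gamma\le1$, write
$$B_\gamma=\sum_iw_i^\gamma+w_\nu^\gamma,\qquad C_\gamma=\sum_ij_iw_i^\gamma .$$
Now let $0<\gamma<1$. By the Cauchy–Schwarz inequality and (A.5), with the term $i=\nu$ evaluated exactly,
$$\sum_iw_i^\gamma X_i\le s\sum_ip_i^2w_i^{\gamma-2}\le s\Big(\frac2\gamma(1-w_\nu^\gamma)+w_\nu^\gamma\Big)\le\frac{2s}\gamma-w_\nu^\gamma .$$
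By (A.6),
$$N\sum_iw_i^\gamma Z_i^2\le2s^2\sum_lj_lw_l\sum_{i<l}p_i^2w_i^{\gamma-3}\le4s^2\sum_lj_lw_l\int_{w_l}^1w^{\gamma-2}dw=\frac{4s^2}{1-\gamma}(C_\gamma-C_1).$$
Multiply (A.7) by $Nw_i^\gamma$, sum, and use (A.1). This gives
$$(N-1)C_\gamma\le NB_\gamma\le\frac{2Ns}\gamma+C_\gamma+\frac{4s^2}{1-\gamma}(C_\gamma-C_1). \tag{A.8}$$

If $N>4s^2+2$, choose $\gamma=1-4s^2/(N-2)$. The terms with $C_\gamma$ cancel, leaving $(N-2-4s^2)C_1\le2Ns$. By (A.4) and (A.6), $C_1\ge2N/s^2$. Hence $N\le s^3+4s^2+2$. This also holds if $N\le4s^2+2$, so the second bound in (3.3) is proved.

The third bound follows from the first if $s\ge s_1$, and it is trivial if $N<50s^2$. Assume from now on that $s<s_1$ and $N\ge50s^2$. Then (A.8) with $\gamma=1/2$ gives, in turn,
$$C_{1/2}\le\frac{4Ns}{N-2-8s^2}\le5s,\qquad B_{1/2}\le4s+\frac{9s^2}NC_{1/2}\le5s. \tag{A.9}$$

**Step 4: an alternating test.** Let $\zeta$ be nondecreasing on $(0,1]$ with $0\le\zeta(w)\le w$, and put $\psi(w)=\zeta(w)/w^2$. We claim that
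$$\sum_ij_i\zeta(w_i)\le\frac s4\sum_i(a_i^2+p_i^2)\psi(w_i)+3+\frac{20\sqrt2\,s^2}{\sqrt N}. \tag{A.10}$$

Let $\theta_0=0$, and let $\theta_i=\sqrt{\psi(w_i)}\le w_i^{-1/2}$ for $1\le i\le\nu$. Define $u$, supported in $T_1$, by $u[J_i]=(-1)^i\theta_iz[J_i]$. Put
$$\xi=\sum_i(-1)^i\theta_i(r_i-r_{i+1})=\sum_i(-1)^i(\theta_i+\theta_{i-1})r_i .$$
The block-RIP and orthogonality give
$$\sum_i(\theta_i+\theta_{i-1})(-1)^i\langle u,g_i\rangle=\frac{\langle\Phi u,\xi\rangle}{\sqrt{1+\delta}}\le\|u\|\|\xi\|\le\frac12\sum_i(a_i^2+p_i^2)\psi(w_i). \tag{A.11}$$

On the other hand, by (A.2) and (A.3),
$$\begin{aligned}(-1)^i\langle u,g_i\rangle&=\theta_i\langle z,g_i\rangle+\sum_{l>i}\big((-1)^{l-i}\theta_l-\theta_i\big)\langle z[J_l],g_i[J_l]\rangle\\&\ge\frac{\theta_iw_i^2}s-\frac{2p_i}{\sqrt N}\sum_{l>i}w_l^{-1/2}\sqrt{j_l}\,a_l\\&\ge\frac{\theta_iw_i^2}s-4p_iw_i^{1/4}\sqrt{C_{1/2}/N}.\end{aligned}$$
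The last step uses the Cauchy–Schwarz inequality and (A.5) with $\Theta(w)=w^{-3/2}$.

Since $\theta_i+\theta_{i-1}\le2w_i^{-1/2}$, the negative terms subtract at most
$$8\sqrt{C_{1/2}/N}\sum_ip_iw_i^{-1/4}\le8\sqrt{2B_{1/2}C_{1/2}/N}\le\frac{40\sqrt2\,s}{\sqrt N}$$
from the left side of (A.11). Here we used $\sum_ip_i^2/w_i\le2$ and (A.9).

For $i\ge2$, the monotonicity of $\zeta$ gives $\theta_{i-1}\ge\theta_iw_i/w_{i-1}$. Hence $\theta_{i-1}\theta_iw_i^2\ge\zeta(w_i)-(w_{i-1}-w_i)$, and so
$$\sum_i(\theta_i+\theta_{i-1})\theta_iw_i^2\ge2\sum_i\zeta(w_i)-2 .$$
Finally, (A.1) and $\sum_i\zeta(w_i)\le5s\le N-1$ give $\sum_ij_i\zeta(w_i)\le\sum_i\zeta(w_i)+2$. Substituting these estimates into (A.11) proves (A.10).

**Step 5: use of the decay.** Recall that $1-q^2=sh$, $\omega=e^{-\tau}$ and $2E\le\omega$. Choose
$$\zeta(w)=\begin{cases}w-2E,&w>\omega,\\0,&w\le\omega,\end{cases}\qquad \chi(w)=\begin{cases}1/w,&w>\omega,\\ \dfrac2{(1+q)\omega},&w\le\omega.\end{cases}$$
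This $\zeta$ satisfies the assumptions of Step 4.

For each $i$ with $w_i>\omega$,
$$\sqrt{2s}\,\|z[J_i]\|_{2,1}\le\sqrt{2sj_i}\,a_i\le j_iw_i+\frac s2a_i^2\chi(w_i).$$
Let $J$ be the union of the remaining sets $J_i$. We have $\varphi_t(\sigma)\le1+\frac2h\tanh(th/2)$, and the right side is concave for $t\ge0$. Its tangent at $t=\ell$ gives
$$\varphi_{|J|}(\sigma)\le1+\frac{2s+4q(|J|-\ell)}{(1+q)^2}.$$
By (2.1) and the arithmetic-geometric mean inequality,
$$\begin{aligned}\sqrt{2s}\,\|z[J]\|_{2,1}&\le\frac{(1+q)\omega}2\varphi_{|J|}(\sigma)+\frac{s\|z[J]\|^2}{(1+q)\omega}\\&\le1+\frac{s\omega}{1+q}+2E(|J|-\ell)+\frac s2\sum_{w_i\le\omega}a_i^2\chi(w_i).\end{aligned}$$
Add these bounds, and use $K'-\ell\le s\tau$ and (A.10). We obtain
$$\sqrt{2s}\,b_1\le4+\frac{20\sqrt2\,s^2}{\sqrt N}+\frac{s\omega}{1+q}+2Es\tau+\frac s4\sum_i\big[a_i^2(\psi+2\chi)(w_i)+p_i^2\psi(w_i)\big]. \tag{A.12}$$

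Both $\psi+2\chi$ and $\psi+\chi$ are nonincreasing on $(0,1]$. Indeed, on $(\omega,1]$ they equal $3/w-2E/w^2$ and $2/w-2E/w^2$, which decrease because $2E\le\omega$. Their right limits at $\omega$ are $\frac{3+q}{(1+q)\omega}$ and $\frac2{(1+q)\omega}$, and these do not exceed their constant values on $(0,\omega]$.

Apply the first inequality of (A.5) to $\psi+2\chi$, and then the second to $\psi+\chi$. The last term of (A.12) is at most
$$s\int_0^1w(\psi+\chi)(w)\,dw=\frac{s\omega}{1+q}+2s(1-\omega)-2Es\tau .$$
Therefore
$$\sqrt{2s}\,b_1\le2s(1-E)+4+\frac{20\sqrt2\,s^2}{\sqrt N}.$$

Put $V=s^3(1-E)^2/2$, so that $V\le s^2\rho(s)/4$ by (3.2). By (A.4), the last inequality implies
$$N\le\sqrt N\big(\sqrt V+\sqrt{2s}\big)+10s^{5/2}\le\frac N2+\frac12\big(\sqrt V+\sqrt{2s}\big)^2+10s^{5/2}.$$
Hence
$$N\le V+2s^2+2s+20s^{5/2}\le\tfrac14s^2\rho(s)+50s^{5/2}.$$
This is the third bound in (3.3), and Lemma 3.3 is proved. □
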